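\documentclass[a4paper,runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{Counting the Cost of the Pricing War: Sharp Bounds for Multi-Item Vendors and a Submodular Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the Cost of the Pricing War}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Vendors who own at most $m$ items each post item prices to one buyer with a known monotone submodular valuation. Lev, Oren, Boutilier and Rosenschein placed the price of anarchy of pure Nash equilibria in this game between $H_m$ and $H_m+1$, where $H_m$ is the $m$th harmonic number. Pure equilibria, however, need not exist.

We determine the price of anarchy of mixed Nash, correlated and coarse correlated equilibria up to a vanishing additive term. With no limit on the number of vendors, all three are $\ln m+\ln\ln m+2+o(1)$. For pure equilibria the value is exactly $H_m$.

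The upper bounds hold however the buyer breaks ties. The lower bounds are for a buyer who breaks ties toward higher value. With such a buyer a mixed equilibrium always exists.
\end{abstract}

\section{Introduction}

A customer fills her basket from several online shops. Each shop carries many products, and she picks the combination whose value exceeds its price by the most. A shop that discounts one product may draw her away from its rivals, but also from its own other products. It may therefore leave useful goods unsold, even when they cost nothing to supply. How much welfare can be lost in this way?

Lev et al.~\cite{LOBR} studied this question for a buyer with a monotone submodular valuation. Their main theorem says that, if no vendor has more than $m$ items, the optimal welfare is at most $H_m+1$ times the welfare of any pure Nash equilibrium. They also gave an example with ratio $H_m$. The theorem is silent about markets with no pure equilibrium, and such markets arise already with two vendors of two items each~\cite{LOBR,BPS}. To obtain a guarantee for every market, we let the vendors randomize.

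\paragraph{Contributions}
Let $\rho_m>1$ be the solution of $\rho=2+\ln(m\rho)$, so that
\[
\rho_m=\ln m+\ln\ln m+2+o(1).
\]
We show that every coarse correlated equilibrium obtains at least a $1/\rho_m$ fraction of the optimal welfare, under any tie-breaking rule (Theorem~\ref{thm:upper}). If the buyer breaks ties toward higher value, a mixed Nash equilibrium always exists (Proposition~\ref{prop:exist}), so the guarantee is never vacuous.

Our main result is that this bound is tight up to an additive $o(1)$, already for mixed Nash equilibria with such a buyer (Theorem~\ref{thm:lower}). Both the term $\ln\ln m$ and the constant $2$ are necessary. The examples have a very large number of vendors. We build them in a related game with a slightly random buyer, and then show that three extra vendors can generate the randomness in equilibrium (Proposition~\ref{prop:reduce}).

Finally, we close the gap for pure equilibria, whose price of anarchy is exactly $H_m$ (Theorem~\ref{thm:pure}). The difference between the mixed and the pure price of anarchy is thus unbounded.

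\section{Previous Work}

The game is due to Babaioff, Nisan and Paes Leme~\cite{BNP}. For a submodular buyer, they proved that pure equilibria are efficient when each vendor has one item, and that a multi-item monopolist has a logarithmic price of anarchy. The closest work to ours is that of Lev et al.~\cite{LOBR}, described above. Babaioff, Paes Leme and Sivan~\cite{BPS} respond to the lack of pure equilibria by studying best-response dynamics. They obtain a logarithmic guarantee for identical goods, and show that these dynamics have no bounded guarantee for heterogeneous goods. Other variants add a budget~\cite{BLS} or several buyers~\cite{BR}.

Our upper bounds integrate demand over a uniform price, as Balcan, Blum and Mansour~\cite{BBM} do for a monopolist. The use of deviations that do not depend on the rivals' prices follows the smoothness method~\cite{Rou,ST}. Existence is an application of results of Reny~\cite{Reny} and of Monteiro and Page~\cite{MP}. The lower bound uses several familiar objects: equal-revenue distributions, a well-known partition of $\{0,1\}^3$ into five subcubes, and grids. Grids also appear in lower bounds for simultaneous auctions~\cite{CKST}.

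\section{Preliminaries --- The Vendor Competition Game}

In a \emph{vendor competition (VC) game}, vendors $1,\dots,k$ own disjoint finite item sets $A_1,\dots,A_k$ with union $A^*$. Vendor $i$ chooses a vector $p_i$ of nonnegative prices for $A_i$. We write $p=(p_i,p_{-i})$ and $p(S)=\sum_{a\in S}p(a)$.

\paragraph{The buyer}
A \emph{valuation} is a nondecreasing submodular set function that vanishes on $\emptyset$. The buyer has a valuation $v$, and we write $v(T\mid S)=v(S\cup T)-v(S)$. A set is \emph{demanded} if it maximizes her utility $v(S)-p(S)$. She buys a demanded set $X(p)$, selected by a measurable rule. An item priced above $v(A^*)$ is never bought, and we call it \emph{withheld}.

The buyer is \emph{generous} if she selects a demanded set of largest value, breaking further ties by larger cardinality and then by a fixed order. Such a buyer is maximal in the sense of~\cite{BNP,LOBR}. All demanded sets give the same utility, so largest value is the same as largest payment.

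\paragraph{Vendor payoffs}
Vendor $i$ earns $u_i(p)=p(X(p)\cap A_i)$. A distribution over price vectors is a \emph{coarse correlated equilibrium} if $\E\,u_i(p)\ge\E\,u_i(q,p_{-i})$ for every $i$ and every fixed pricing $q$ of $A_i$. It is a \emph{mixed Nash equilibrium} if the $p_i$ are also independent, and a \emph{pure} one if they are deterministic. Correlated equilibria include the mixed ones and are included in the coarse correlated ones, so they need no separate treatment.

\paragraph{The objective function}
The welfare of a distribution is $\E\,v(X(p))$, and the optimal welfare is $v(A^*)$. Consider all games with $v(A^*)>0$, a generous buyer, and any number of vendors with at most $m$ items each. The suprema of optimal over equilibrium welfare, for the three notions of equilibrium, are denoted
\[
\PoA^{\rm pure}_m\le\PoA^{\rm mix}_m\le\PoA^{\rm cce}_m .
\]

We will twice use a standard discounting argument, usually attributed to Nisan (see~\cite{CHK}).

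\begin{lemma}\label{lem:discount}
Let $g,g'$ be set functions with $|g-g'|\le\epsilon$, let $q$ be a price vector, and let $0<\eta<1$. If $C'$ maximizes $g'-q$ and $C$ maximizes $g-(1-\eta)q$, then $q(C)\ge q(C')-2\epsilon/\eta$.
\end{lemma}
\begin{proof}
Add the inequalities $g(C)-(1-\eta)q(C)\ge g(C')-(1-\eta)q(C')$ and $g(C')-q(C')\ge g(C)-q(C)-2\epsilon$. \qed
\end{proof}

\section{A Related Game with a Random Buyer}

Exact mixed equilibria are hard to write down directly. We will work instead with pure prices in the following game.

\begin{definition}[The random-buyer game]
There is a finite set $\Omega$ of scenarios, and there are valuations $v_0$ and $\psi_\omega$ $(\omega\in\Omega)$ on $A^*$. The vendors post prices. A scenario $\omega$ is then drawn uniformly, and the buyer shops with valuation $v_\omega=v_0+\psi_\omega$. A price vector $p$ is \emph{stable} if:
\begin{enumerate}
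\item the buyer's optimal utility at $p$ is the same in every scenario;
\item for each vendor $i$ there is a number $r_i$ such that his expected revenue at $p$ is $r_i$ whenever she selects demanded sets of largest value, and after any unilateral deviation it is at most $r_i$, whichever demanded sets she selects.
\end{enumerate}
The welfare of $p$ is the expected largest value of a demanded set.
\end{definition}

\begin{proposition}\label{prop:reduce}
Let $p$ be stable with welfare $W$, and let $\Psi>0$ be at least every $\psi_\omega(A^*)$. By adding three vendors with $2|\Omega|$ items each, one obtains a VC game with a generous buyer that has optimal welfare at least $v_0(A^*)$ and a mixed Nash equilibrium of welfare at most $W+50|\Omega|\Psi$.
\end{proposition}
\begin{proof}
Label the items of each new vendor by $\{0,1\}\times\Omega$. The five patterns
\[
01{*},\qquad {*}01,\qquad 1{*}0,\qquad 000,\qquad 111
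\]
partition $\{0,1\}^3$, where coordinate $j$ belongs to new vendor $j$. A \emph{cell} is a pair of a pattern and a scenario. Its \emph{leader} is the first new vendor whose bit the pattern fixes. An item $(b,\omega')$ of new vendor $j$ \emph{excludes} a cell if the pattern fixes bit $j$ to $1-b$, or if $j$ is the leader and the cell's scenario is not $\omega'$. A choice of one item per new vendor excludes all cells but one. If the three choices are independent and uniform, the scenario of the remaining cell is uniform.

Put $\Sigma=5|\Omega|\Psi$. For a set $S$ of old items and a set $T$ of new items, let
\[
v(S\cup T)=v_0(S)+\sum_{\text{cells }\kappa}\phi_\kappa(S,T)+3\Sigma\cdot\#\{\text{new vendors with an item in }T\}.
\]
Here $\phi_\kappa(S,T)=\Psi$ if an item of $T$ excludes $\kappa$. Otherwise $\phi_\kappa(S,T)=\psi_\omega(S)$, where $\omega$ is the scenario of $\kappa$. Each $\phi_\kappa$ is the minimum of $\Psi$ and a valuation, so $v$ is a valuation.

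Let the old vendors play $p$. Each new vendor offers a uniformly random item at price $3\Sigma$ and withholds the rest. An offered item always adds at least its price, so the generous buyer takes it, whatever the other vendors do. Her valuation on old items is then $v_\omega$ plus a constant at most $10\Sigma$, with $\omega$ uniform. This gives the welfare bound. By condition~2, no old vendor gains from deviating.

Suppose that a new vendor deviates. If the buyer takes two or more of his items, each costs at most its marginal contribution to the cell terms. By submodularity he then earns at most $\Sigma$. If she takes exactly one, it is a cheapest one, since by condition~1 all his items give her the same optimal utility before payment. So he can gain only if all his prices exceed $3\Sigma$.

With probability $1/4$, the other two bits match the pattern in which he has a $*$. All cells but one are then excluded already, and he cannot exclude the last. His items add only $3\Sigma$, so he sells nothing. In all other cases he earns at most $4\Sigma$. His expected revenue is thus at most $3\Sigma$. \qed
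\end{proof}

\paragraph{Discussion}
The reduction barely changes the welfare if $|\Omega|\Psi$ is small compared with $W$. We will use it in a market where a random component of small total value changes the demand faced by many vendors.

\section{Equilibrium Analysis}

\subsection{Existence of mixed Nash equilibria}

A game is \emph{uniformly payoff secure} if for every player $i$, strategy $p_i$ and $\delta>0$ there is a strategy $\bar p_i$ such that every $p_{-i}$ has a neighborhood on which $u_i(\bar p_i,\cdot)\ge u_i(p_i,p_{-i})-\delta$. Such a game has a mixed Nash equilibrium if its strategy spaces are compact metric spaces and its payoffs are bounded and measurable with an upper semicontinuous sum~\cite{MP,Reny}.

\begin{proposition}\label{prop:exist}
Every VC game with a generous buyer has a mixed Nash equilibrium.
\end{proposition}
\begin{proof}
Restrict prices to $[0,v(A^*)+1]$, since a higher price has the same effect as the cap. The payoffs sum to the largest price of a demanded set. This sum is upper semicontinuous, because each set is demanded on a closed set of prices.

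Suppose that $\|p'_{-i}-p_{-i}\|_1\le\eta^2$. Lemma~\ref{lem:discount}, with $g'=v-p_{-i}$, $g=v-p'_{-i}$ and $q=p_i$, gives
\[
u_i((1-\eta)p_i,p'_{-i})\ge(1-\eta)(u_i(p)-2\eta)\ge u_i(p)-\eta\,(v(A^*)+2).
\]
So the game is uniformly payoff secure. \qed
\end{proof}

\subsection{How much welfare can be lost?}

Given $p$, let $Q_i(t)$ be the number of items that vendor $i$ sells if he prices all of them at $t$ while the others keep $p_{-i}$.

\begin{lemma}\label{lem:area}
For every $p$, every $i$ and every $\tau\in[0,\infty]$,
\[
\int_0^\tau Q_i(t)\,dt\ \ge\ \min\{\tau,\ u_i(p)+v(A_i\mid X(p))\}.
\]
\end{lemma}
\begin{proof}
This is clear if $Q_i\ge1$ on $(0,\tau)$, so suppose that $Q_i(t_0)=0$ for some $t_0<\tau$. Let $U$ be the buyer's utility at $p$, and let $\Phi(t)$ be her utility when $i$ uses the uniform price $t$. The function $\Phi$ is a maximum of finitely many affine functions, and $\Phi'=-Q_i$ except at its breakpoints. The integral is therefore at least $\Phi(0)-\Phi(t_0)$.

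The set bought at $t_0$ avoids $A_i$, so $\Phi(t_0)\le U$. The set $X(p)\cup A_i$ shows that $\Phi(0)\ge U+u_i(p)+v(A_i\mid X(p))$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a VC game with at most $m$ items per vendor and any tie-breaking rule. Every coarse correlated equilibrium has welfare at least $v(A^*)/\rho_m$.
\end{theorem}
\begin{proof}
Write $\rho=\rho_m$ and $r_i=\E\,u_i(p)$, and let $W$ be the welfare. The buyer's utility is nonnegative, so $\sum_ir_i\le W$. Let $A_{<i}=\bigcup_{j<i}A_j$ and $\tau_i=v(A_i\mid A_{<i})$, so that $\sum_i\tau_i=v(A^*)$. For $X=X(p)$, submodularity and Lemma~\ref{lem:area} give
\begin{align*}
v(A^*)-v(X)&=\sum_iv(A_i\mid X\cup A_{<i})\\
&\le\sum_i\min\{\tau_i,v(A_i\mid X)\}\le\sum_i\int_0^{\tau_i}Q_i(t)\,dt .
\end{align*}
In equilibrium $\E\,Q_i(t)\le r_i/t$. Use this for $t\ge\tau_i/(m\rho)$, and use $Q_i\le m$ for smaller $t$. Taking expectations yields
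\[
v(A^*)-W\le\sum_i\Big(\frac{\tau_i}{\rho}+r_i\ln(m\rho)\Big)\le\frac{v(A^*)}{\rho}+(\rho-2)W .
\]
This rearranges to $v(A^*)\le\rho W$. \qed
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
As $m\to\infty$, $\PoA^{\rm mix}_m\ge\ln m+\ln\ln m+2-o(1)$.
\end{theorem}

We first design a random demand under which a vendor can earn only about $1$, although his items are always worth at least about $\ln m+\ln\ln m+1$. The share of this value carried by the first item is heavy-tailed. We then build a market in which many vendors face this demand whenever they cut prices. Each of them earns slightly more through rare sales at a high price, so almost all of these items stay unsold. The rare sales account for nearly all of the equilibrium welfare, and add a further $1$ to the ratio.

\subsubsection*{The demand faced by one vendor.}
For an item set partitioned as $A=Z\cup B$, call $C\subseteq A$ \emph{admissible} if it contains an item of $B$ or two items of $Z$.

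\begin{lemma}\label{lem:one}
For all large $m$ there exist:
\begin{itemize}
\item a set $A=Z\cup B$ of $m$ items with $|Z|\ge2$, and a number $0<\alpha=O(\ln^2m/m)$;
\item a valuation $h_0(C)$ that depends only on $C\cap B$ and has marginals at most $\alpha$;
\item a set $\Theta$ of at most $\ln^2m$ types, and for each type a nondecreasing set function $b_\theta$ that vanishes on inadmissible sets,
\end{itemize}
such that the functions
\[
h(C)=h_0(C)+\alpha|C\cap Z|,\qquad g_\theta(C)=\max\{h(C),\,h_0(C)+b_\theta(C)\}
\]
have the following properties.
\begin{enumerate}
\item $h(A)\ge\ln m+\ln\ln m+1-o(1)$, and $\max_\theta g_\theta(A)=O(\ln m)$.
\item For all item prices $q$, a buyer who maximizes $g_\theta-q$ for a uniformly random $\theta$ pays at most $1+\alpha$ in expectation, however she breaks ties.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: identical units.} Put
\[
s=\lfloor\ln m\rfloor,\quad n=\lfloor m/\ln m\rfloor,\quad \Lambda=\ln(n/s),\quad D=\lfloor\Lambda\rfloor,
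\]
and let $\Theta=\{1/D^2,2/D^2,\dots,1\}$. Type $\theta$ values the $j$th unit at
\[
\mu_j=\begin{cases}
\min\{D,\ 1/(j-1+\theta)\} & j\le s,\\
\max\{1/n,\ \lambda/(\lambda s+j-s)\} & s<j\le n,\\
1/j & j>n.
\end{cases}
\]
The number $\lambda$ depends on $\theta$. With $\sigma=\mu_1+\dots+\mu_s$, it is
\[
\lambda=1+(\E\sigma-\sigma)/\Lambda .
\]
In particular $\E\lambda=1$. Direct summation gives $\E\mu_1=1+H_{D^2}-H_D$, and $\E\mu_j=H_{jD^2}-H_{(j-1)D^2}$ for $2\le j\le s$. Hence $\E\sigma=1+\ln(sD)+o(1)$. Since $H_s\le\sigma\le D+H_s$, we have
\[
0\le\lambda\le\bar\lambda:=1+\E\sigma/\Lambda=1+o(1).
\]

The $\mu_j$ are nonincreasing, so $F_\theta(j)=\mu_1+\dots+\mu_j$ is concave. We have $F_\theta(m)=O(\ln m)$, because $\mu_j\le\bar\lambda/j$ for $j>s$. Uniformly in $\theta$,
\begin{equation}\label{eq:value}
F_\theta(n)\ge\sigma+\lambda\ln\frac{n}{\bar\lambda s+1}=\Lambda+\E\sigma-o(1)=\ln n+\ln\ln m+1-o(1).
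\end{equation}

\emph{Step 2: revenue from units.} Let the units cost $q_1\le q_2\le\cdots$. A buyer who takes exactly $j\ge1$ units has $q_j\le\mu_j$. We claim that her expected payment is at most $1$. There are four cases.

\emph{(i) $q_s>1/s$.} Let $j\le s$ be the first index with $q_j>1/j$. No type takes more than $j$ units, as $\mu_{j+1}\le1/j$. Unit $j$ sells with probability at most $x=\max\{0,1/q_j-j+1\}$. If $x>0$, the expected payment is at most $(j-1+x)q_j=1$. If $x=0$, it is at most $(j-1)q_{j-1}\le1$.

\emph{(ii) $1/n<q_s\le1/s$.} Put $x=sq_s\le1$. The first $s$ units cost at most $x$. A type that takes $j>s$ units has $\mu_j\ge q_s>1/n$. Hence $j\le n$ and
\begin{equation}\label{eq:middle}
(j-s)\mu_j=\lambda(1-s\mu_j).
\end{equation}
The further units therefore cost at most $\lambda(1-x)$. So every type pays at most $x+\lambda(1-x)$, which has expectation $1$.

\emph{(iii) $q_s\le1/n<q_n$.} Let $l$ be the last index with $q_l\le1/n$, and put $x=l/n$. The first $l$ units cost at most $x$. A type that takes $j>l$ units has $\mu_j>1/n$, so again $j\le n$ and \eqref{eq:middle} holds. If $\lambda\ge1$, then $\mu_j\le\lambda/j$, and so $(j-l)\mu_j\le\lambda(1-x)$. If $\lambda<1$, then
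\[
(j-l)\mu_j=\lambda(1-s\mu_j)-(l-s)\mu_j\le\lambda(1-l\mu_j)\le\lambda(1-x).
\]
Again every type pays at most $x+\lambda(1-x)$.

\emph{(iv) $q_n\le1/n$.} A type that takes $j\le n$ units pays at most $1$. A type that takes $j>n$ units pays at most $j\mu_j=1$.

\emph{Step 3: from units to items.} Let $|Z|=2n$ and $|B|=m-2n$. Two items of $Z$ count as one unit, so $C$ holds $\nu(C)=|C\cap B|+\lfloor|C\cap Z|/2\rfloor$ units. Define
\[
\alpha=\frac{\min_\theta F_\theta(n)}{2n+1},\qquad h_0(C)=H_{n+|C\cap B|}-H_n,\qquad b_\theta(C)=F_\theta(\nu(C))-h_0(C).
\]
Then $\alpha=O(\ln^2m/m)$, and $1/n\le\alpha\le1/3$ for large $m$. Adding a $j$th item of $B$ raises $h_0$ by $1/(n+j)=\mu_{n+j}$, and raises $F_\theta\circ\nu$ by $\mu_l$ for some $l\le n+j$. So $b_\theta$ is nondecreasing. It vanishes on inadmissible sets, where $\nu=0$.

Every admissible $C$ has $b_\theta(C)\ge\alpha|C\cap Z|$. Indeed, if $l=\lfloor|C\cap Z|/2\rfloor\ge1$, then $b_\theta(C)\ge F_\theta(l)\ge\alpha(2l+1)$. The last inequality holds at $l=1$ and $l=n$, and in between by concavity. If $l=0$, then $C$ meets $B$, and $b_\theta(C)\ge1-1/(n+1)\ge\alpha$.

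Thus $g_\theta=F_\theta\circ\nu$, except on singletons of $Z$, where $g_\theta=\alpha$ and $F_\theta\circ\nu=0$. Property~1 now follows from Step~1 and $h(A)=2n\alpha+H_{m-n}-H_n$.

For property~2, a buyer who takes a singleton of $Z$ pays at most $\alpha$. Any other optimal choice is also optimal for $F_\theta\circ\nu$. Sort $Z$ by price and pair consecutive items. Regard these pairs and the items of $B$ as units. The least cost of a set with $\nu=j$ is the cost of the $j$ cheapest units, so Step~2 applies. \qed
\end{proof}

\subsubsection*{The market.}
Fix a large $m$ and the objects of Lemma~\ref{lem:one}. Write $Z=\{1,\dots,z\}$, $w=h(A)$ and $G=\max_\theta g_\theta(A)\ge w$. Set
\begin{gather*}
c=\lfloor\sqrt m\rfloor,\qquad P=c(1+2\alpha)+2G+1,\qquad y=z(m-1),\\
\pi=(y+1)P,\qquad V=2^{2y+m+3}(y+2)P .
\end{gather*}
Note that $G+1<P/2$. Let $N$ be a multiple of $m^z$. We will let $N$ grow with all the other parameters fixed.

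There are $c$ \emph{classes} of $N$ \emph{main vendors}, and main vendor $i$ owns a copy $A_i$ of $A$. Each class is divided into copies of the grid $[m]^z$. For every line of a grid in direction $a\in Z$, the copies of item $a$ owned by the $m$ vendors on that line form a \emph{block}. Define
\[
\beta(S)=\alpha\sum_{\text{blocks }R}\min\{|S\cap R|,m-1\}+\sum_ih_0(S\cap A_i).
\]
All marginals of $\beta$ are at most $\alpha$. Let $Y_i$ consist of the other vendors' items in the blocks that meet $A_i$. Then $|Y_i|=y$, and no vendor owns two items of $Y_i$. For $C\subseteq A_i$,
\begin{equation}\label{eq:beta}
\beta(C)=h(C),\qquad\beta(Y_i\cup C)=\alpha y+h_0(C).
\end{equation}

Let $x_t(S)$ count the vendors of class $t$ who have an item in $S$, and define
\[
f(S)=PN\Big(1-\prod_{t=1}^c\big(1-x_t(S)/N\big)\Big).
\]
If one vendor is drawn at random from each class, $f(S)/(PN)$ is the probability that $S$ contains an item of a drawn vendor. So $f$ is a coverage function, and hence a valuation.

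The scenarios are $\Omega=[c]\times\Theta$. In scenario $\omega=(t,\theta)$, the vendors of class $t$ are \emph{insiders} and the other main vendors are \emph{outsiders}. For each such scenario we add the following items, each with its own vendor:
\begin{itemize}
\item a \emph{pass} $d_\omega$;
\item for each outsider $i$ and each admissible $C\subseteq A_i$, a \emph{key} $(\omega,i,C)$, whose \emph{lock} is the set $Y_i\cup C$.
\end{itemize}
Toss a fair coin for every outsider item. An outsider item \emph{succeeds} if its coin shows heads. A key of $\omega$ succeeds if all the coins of its lock show tails. The pass $d_\omega$ always succeeds, and the remaining items never do. Let
\[
\Gamma_\omega(S)=V\cdot\Pr[\text{some item of $S$ succeeds}].
\]
This is again a coverage function. It equals $V$ if $S$ contains $d_\omega$, or a key of $\omega$ together with its lock.

The random-buyer game is given by
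\begin{align*}
v_0(S)&=\beta(S)+f(S)+V\cdot\#\{\text{passes in }S\},\\
\psi_\omega(S)&=\frac{\min\{x_t(S),N-1\}}{\sqrt N}+\Gamma_\omega(S)+\pi\cdot\#\{\text{passes in $S$ other than }d_\omega\}.
\end{align*}
The price vector $p$ charges $P+\alpha$ for copies of items of $Z$, and $2P+\alpha$ for copies of items of $B$. Each pass costs $V+\pi$. The key $(\omega,i,C)$ costs $P-b_\theta(C)\ge P/2$.

These prices are chosen so that replacing the pass by the key $(\omega,i,C)$ and the set $Y_i$ gains the buyer $b_\theta(C)$. By \eqref{eq:beta}, it also removes the term $\alpha|C\cap Z|$ from her value for $C$. This choice produces the maximum in $g_\theta$.

\begin{lemma}\label{lem:buyer}
Let $N$ be large, and put $\epsilon=P(2y+2+m)/N$ and $U_0=(N-1)/\sqrt N+V-\pi$. The following hold in every scenario $\omega=(t,\theta)$.
\begin{enumerate}
\item At $p$ the buyer's optimal utility is $U_0$. A demanded set of largest value consists of all the passes and one item of $Z$ from each insider.
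\item If the owner of a key deviates to any positive price, the key is not bought.
\item If an outsider $i$ deviates to $q$, the set bought from him maximizes $g'-q$, for a function $g'$ with $g_\theta\le g'\le g_\theta+\epsilon$.
\item If an insider deviates to prices with minimum $q_{\min}$, he earns at most $\min\{P+\alpha,\ q_{\min}+w\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Keys of other scenarios are worthless. Passes of other scenarios are additive and priced at their value. We may ignore both.

\emph{Purchases from insiders.} Suppose that no insider deviates. Fix the set $O$ of outsider items bought, and let $\xi=f(O)/(PN)\le|O|/N$. If the buyer also buys from $x$ insiders, then $f=Px+P\xi(N-x)$. Each insider item adds at most $\alpha$ to $\beta$ and costs at least $P+\alpha$. Consider the sum of $f$, the first term of $\psi_\omega$ and the insiders' part of $\beta$, less the payment to insiders. It is at most
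\[
P\xi(N-x)+\min\{x,N-1\}/\sqrt N .
\]
Equality is attainable with any $x$ insiders. Take item $1$ or item $2$ from each, according to the parity of the sum of his grid coordinates, so that no block is filled. The bound is maximized at $x=0$ or $x=N-1$. Its maximum is $(N-1)/\sqrt N+e$, where
\[
e=\max\{P\xi,\ PN\xi-(N-1)/\sqrt N\}\ge0 .
\]

\emph{The remaining purchases.} Let the deviator be an outsider $i$, the owner of a key, or nobody. Consider a bundle $S$ whose insider part is optimal. Let $C=S\cap A_i$ if an outsider deviates, and $C=\emptyset$ otherwise. Let $T$ be the set of keys in $S$ that do not belong to the deviator. Let $\ell$ be the size of $O\setminus C$, with copies of items of $B$ counted twice. Then
\[
\beta(O)-p(O\setminus C)\le h(C)-P\ell,\qquad |O|\le\ell+m .
\]
Before any payment to the deviator, the utility of $S$ exceeds $U_0$ by
\[
\Delta=\beta(O)-p(O\setminus C)+e-p(T)+\pi\cdot\mathbf 1[d_\omega\notin S]-(V-\Gamma_\omega(S)).
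\]
The buyer can obtain $U_0$ from the insiders and the pass. So we need only consider bundles with $\Delta\ge0$.

If $e$ equals the second term of its maximum, then $\Delta\le w+Pm+\pi-(N-1)/\sqrt N$, which is negative for large $N$. Hence $e\le P(\ell+m)/N\le P\ell/2+1$. Since $p(T)\ge P|T|/2$, the condition $\Delta\ge0$ gives
\[
\tfrac P2(\ell+|T|)+(V-\Gamma_\omega(S))\le w+1+\pi<(y+\tfrac32)P .
\]
It follows that $\ell+|T|\le2y+2$, that $e\le\epsilon\le1$, and that $V-\Gamma_\omega(S)<(y+2)P$.

Suppose that $S$ contains neither $d_\omega$ nor a key together with its lock. For each key in $S$, pick an item of its lock outside $S$. If the picked items show heads and all of $O$ shows tails, nothing in $S$ succeeds. This event involves at most $|O|+|T|+1\le2y+m+3$ coins. So $V-\Gamma_\omega(S)\ge(y+2)P$, a contradiction. Three cases remain.

\emph{(a) $S$ contains $d_\omega$.} Then $\Delta\le h(C)+\epsilon-P\ell-p(T)$.

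\emph{(b) $S$ contains a key $(\omega,j,C')$ and its lock, and $j$ is not the deviator.} The admissible set $C'$ contributes at least $2$ to $\ell$. If an outsider deviates, he owns at most one item of $Y_j$, so $\ell\ge y+1$; also $p(T)\ge P/2$. If no outsider deviates, $\ell\ge y+2$. Either way $\Delta\le w+\epsilon-P/2<0$, so this case does not occur.

\emph{(c) $S$ contains a key $(\omega,i,C')$ and its lock, and $i$ is the deviator.} Then $C'\subseteq C$, and \eqref{eq:beta} gives
\[
\Delta\le h_0(C)-Py+\epsilon-(P-b_\theta(C'))+\pi\le h_0(C)+b_\theta(C)+\epsilon .
\]

\emph{Parts 1 and 2.} If no outsider deviates, only (a) is possible, with $C=\emptyset$. Then $\Delta\ge0$ forces $O=T=\emptyset$, and so $e=0$ and $\Delta=0$. Thus a deviating key is not bought at a positive price. At $p$, the optimal purchases from insiders consist of one item of $Z$ from each of $N-1$ or $N$ insiders. The payment is larger with $N$.

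\emph{Part 3.} Let $g'(C)$ be the largest $\Delta$ of a bundle that meets $A_i$ in $C$. Adding the pass to $C$ shows that $g'(C)\ge h(C)\ge0$. If $C$ is admissible, adding $Y_i$ and the key $(\omega,i,C)$ shows that $g'(C)\ge h_0(C)+b_\theta(C)$. So $g'\ge g_\theta$. Cases (a) and (c) give $g'\le g_\theta+\epsilon$.

\emph{Part 4.} Outside $\beta$, the valuation depends on an insider's items only through whether one of them is bought. Replacing a nonempty purchase from him by his cheapest item thus loses at most $w$ in value. So he earns at most $q_{\min}+w$.

If he sells two or more items, each costs at most its marginal contribution to $\beta$, and he earns at most $w\le P$. It remains to bound the price of a single item. The analysis above used only that the insiders' copies of $B$ cost at least $P+\alpha$. So the buyer's optimal utility is still $U_0$ if he prices all his items at $P+\alpha$. She can obtain $U_0$ without him, by using the other $N-1$ insiders. Hence she never pays him more than $P+\alpha$ for a single item. \qed
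\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We check that $p$ is stable for large $N$. Condition~1 is part~1 of Lemma~\ref{lem:buyer}. By part~2, the owner of a key cannot earn a positive amount. The owner of $d_\omega$ earns $V+\pi$ in every scenario. At a higher price he sells only in scenario $\omega$, and for at most $2V$. Since $|\Omega|\ge2$, he does not gain.

A main vendor is an insider with probability $1/c$, so he earns $r=(P+\alpha)/c$. Suppose that he deviates. If $q_{\min}>G+1$, he sells nothing as an outsider, by part~3. By part~4 he then earns at most $r$.

If $q_{\min}\le G+1$, the scenarios in which he is an insider contribute at most $(2G+1)/c$. Given that he is an outsider, $\theta$ is uniform. Combine part~3 with Lemma~\ref{lem:discount} for $\eta=\sqrt\epsilon$, and apply Lemma~\ref{lem:one} to the prices $(1-\eta)q$. His conditional expected revenue is at most
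\[
\frac{1+\alpha}{1-\eta}+2\eta\le1+2\alpha
\]
for large $N$. His total is at most $1+2\alpha+(2G+1)/c=P/c\le r$. So $p$ is stable.

By part~1, the welfare of $p$ is $N(P+\alpha)+O(\sqrt N)$. We also have
\[
v_0(A^*)\ge PN+cN(1-1/m)w,\qquad \psi_\omega(A^*)\le\sqrt N+V+\pi|\Omega|=O(\sqrt N).
\]
Apply Proposition~\ref{prop:reduce}. The new vendors own $2|\Omega|\le2\sqrt m\ln^2m\le m$ items each. Letting $N\to\infty$ gives
\[
\PoA^{\rm mix}_m\ge\frac{P+c(1-1/m)w}{P+\alpha}.
\]
Now let $m\to\infty$. Since $P/c=1+O(\ln m/\sqrt m)$ and $w=O(\ln m)$, the right-hand side is $1+w-o(1)$. By Lemma~\ref{lem:one}, this is at least $\ln m+\ln\ln m+2-o(1)$. \qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}
Both $\PoA^{\rm mix}_m$ and $\PoA^{\rm cce}_m$ equal $\ln m+\ln\ln m+2+o(1)$, as does the price of anarchy of correlated equilibria.
\end{corollary}

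\section{Special Case: Pure Equilibria}

When prices are deterministic, the equilibrium condition bounds the integer $Q_i(t)$ itself and not just its expectation. This lets us remove the additive $1$ from the bound of Lev et al.

\begin{theorem}\label{thm:pure}
For every $m\ge1$, $\PoA^{\rm pure}_m=H_m$. The upper bound holds under any tie-breaking rule.
\end{theorem}
\begin{proof}
Let $p$ be a pure equilibrium, and write $X=X(p)$ and $r_i=u_i(p)$. If $Q_i(t)\ge j$, then $t\le r_i/j$. Hence $\int_0^\infty Q_i(t)\,dt\le r_iH_m$. Lemma~\ref{lem:area} with $\tau=\infty$ gives $v(A_i\mid X)\le(H_m-1)r_i$. Therefore
\[
v(A^*)\le v(X)+\sum_iv(A_i\mid X)\le v(X)+(H_m-1)\sum_ir_i\le H_m\,v(X).
\]

The matching example is from~\cite{LOBR}. One vendor owns $m$ items, and $v(S)=H_{|S|}$. He offers one item at price $1$ and withholds the rest. If he sells $j$ items under any pricing, each costs at most $1/j$. So this is an equilibrium, and its welfare is $1$. \qed
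\end{proof}

This proof does not use the discrete game of~\cite{LOBR}. The reduction to that game, as stated in the arXiv version, takes each item sold in a pure equilibrium to cost its marginal contribution to the purchased set. This can fail when an unsold item is on offer. For example, let a bundle be worth the size of the union of its items. One vendor owns the item $\{1,2\}$, and another owns the items $\{3\}$ and $\{2,3\}$. Pricing everything at $1$ is an equilibrium in which the buyer may take $\{1,2\}$ and $\{3\}$. The first of these items then contributes $2$ and costs $1$.

\section{Conclusions and Future Work}

For a monotone submodular buyer and any number of vendors with at most $m$ items each, the worst pure equilibrium loses a factor of exactly $H_m$. Once the vendors randomize, the worst factor becomes $\ln m+\ln\ln m+2+o(1)$. Correlating their prices adds only $o(1)$ to it.

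Our lower bound uses more than exponentially many vendors in $m$. We do not know whether the term $\ln\ln m$ survives with a fixed number of vendors. The construction also relies on a price cut by one vendor raising the demand for another's items, so gross substitutes valuations may admit a smaller bound. Finally, our mixed bounds match only as $m$ grows, and they concern the worst equilibrium. The exact value for a fixed $m\ge2$, and the welfare of the best mixed equilibrium, remain to be determined.

\end{document}
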